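# A globally convergent sequential secant method for least squares problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a secant method for minimizing a sum of squares, or any smooth function of $n\ge2$ variables. It interpolates the last $n+1$ function values by a quadratic with fixed Hessian $\sigma I$ and moves to its minimizer. It has no line search, no acceptance test and no geometry-improving steps. Suppose that the function is bounded below, that its gradient is $L$-Lipschitz, and that $\sigma\ge10(n+2)L$. Let the first simplex be built by an explicit rule from a point and a step length. We prove that in exact arithmetic, for almost every such pair, the method never breaks down and the gradients tend to zero. For this starting rule the order $nL$ of the bound on $\sigma$ is sharp.

## 1. Introduction

Broyden's rank-one updates [3] replace derivatives by information gathered along the steps of an iteration. Gay [6] proved that they solve a nonsingular linear system in at most $2n$ steps. Gerber and Luk [7] extended this result to the problem

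$$\text{minimize } f(x)=\tfrac12\|F(x)\|^2,\qquad F:\mathbb R^n\to\mathbb R^m,$$

in the case $F(x)=Ax-b$. Their initial matrix must have the range and null space of $A^T$. When $F$ is nonlinear, or only its values are available, these subspaces cannot be supplied. A secant method must then learn the derivative in every direction from its own steps.

The sequential secant method of Wolfe [14], and its least squares version of Ralston and Jennrich [11], do so as long as the last $n$ steps stay safely independent. The globally convergent interpolation methods known to us enforce such a property by extra evaluations. Examples are [4, 15] for least squares, and Powell's methods [10], whose models also interpolate at $n+1$ points. In [2], sequential secant steps accelerate a separate convergent iteration.

Fasano, Morales and Nocedal [5] found by experiment that the extra evaluations can often be omitted. Scheinberg and Toint [12] gave examples in which trust region methods without them fail, and showed how to confine them to a criticality test. Can a method that evaluates only at minimizers of its interpolation models be globally convergent?

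We show that it can, if the model Hessian is a fixed, sufficiently large multiple of the identity, the first simplex is suitably chosen, and a null set of starting data is excluded. To our knowledge this is the first such result. It needs no convexity, no rank condition, no small residual and no good initial guess. We do not claim efficiency: the resulting evaluation bound grows like $n^4$, against $n$ for steepest descent with difference quotients.

The closest precedent for our argument comes from geometry. For constant $f$ the method reduces to taking circumcenters repeatedly. Kanda and Koizumi [9] proved that such sequences repeat up to a homothety after $n+2$ steps, and determined the possible scale factors; see [13] for the plane. The direction patterns that occur are known as Napier cycles [8].

Section 2 shows that the step directions are periodic for general $f$ as well. Section 3 derives global convergence from this fact. Section 4 contains examples which show that our bounds have the right order.

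## 2. The Algorithm

Let $n\ge2$ and $P=n+2$. Norms are Euclidean. We use only the following properties of $f:\mathbb R^n\to\mathbb R$.

**Assumptions**

1. $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.
2. $f$ is bounded below.

**Algorithm** (Sequential secant method)

Choose $\sigma>0$ and points $x_0,\dots,x_n$. Let $k:=n$.

```
while x_{k-n}, ..., x_k are affinely independent do
begin
  q_k := the quadratic with Hessian σI that agrees
         with f at x_{k-n}, ..., x_k;
  x_{k+1} := the minimizer of q_k;
  k := k+1
end
```

A linear change of variables allows any fixed positive definite Hessian in place of $\sigma I$.

The method uses an update from Broyden's family. Put $s_k=x_{k+1}-x_k$, and let $y_k$ be the change in $f(x)-\sigma\|x\|^2/2$ over this step. Write $q_k(x)=\text{const}+B_kx+\sigma\|x\|^2/2$, where $B_k$ is $1\times n$. Then

$$x_{k+1}=-B_k^T/\sigma,\qquad B_{k+1}=B_k+(y_k-B_ks_k)v_k^T,$$

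where $v_k^Ts_k=1$ and $v_k\perp s_{k-n+1},\dots,s_{k-1}$.

Now write $s_j=t_ju_j$, with $\|u_j\|=1$ and $t_j$ of either sign, and define

$$D_j=\int_0^1u_j^T\nabla f(x_{j+1}-\xi t_ju_j)\,d\xi. \tag{2.1}$$

Thus $t_jD_j=f(x_{j+1})-f(x_j)$. Since $q_k(x)=\text{const}+\sigma\|x-x_{k+1}\|^2/2$, the interpolation conditions are equivalent to

$$u_j^T(x_{k+1}-x_{j+1})+t_j/2+D_j/\sigma=0,\qquad k-n\le j\le k-1. \tag{2.2}$$

Subtracting the equations for two consecutive values of $k$, we find that a nonzero step satisfies

$$u_k\perp u_{k-n},\dots,u_{k-2}\qquad(k\ge n+1). \tag{2.3}$$

This rule does not involve $f$.

We call a sequence of unit vectors a *cycle* if

i) $u_{k+P}=\pm u_k$,

ii) any $n$ consecutive vectors are linearly independent, and

iii) $u_k\perp u_j$ whenever $2\le k-j\le n$.

We extend cycles to all integer indices by i). Properties ii) and iii) imply that $c_k\equiv u_k^Tu_{k+1}\ne0$.

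**Lemma 2.1** For almost all unit vectors $u_1,\dots,u_n$, rule (2.3) determines every later vector up to sign, any $n$ consecutive vectors are independent, and $(u_k)_{k\ge n}$ is a cycle.

**Proof** Let $u_1,\dots,u_n$ be a basis. Choose orthonormal $w_1,\dots,w_n$ such that

$$\operatorname{Sp}\{w_i,\dots,w_n\}=\operatorname{Sp}\{u_i,\dots,u_n\}\qquad(1\le i\le n).$$

Let $\nu$ be a unit normal to $u_1,\dots,u_{n-1}$, and put $\nu_i=w_i^T\nu$. Each $\nu_i^2$ is an analytic function of the basis, unaffected by sign changes. None vanishes when $u_n=w_n$ and $u_i\parallel w_i-w_{i+1}$ for $i<n$. Hence all $\nu_i$ are nonzero for almost every basis.

Put $h_i=w_i/\nu_i$, $h_0=h_{n+1}=0$ and $d_i=h_i-h_{i-1}$. We claim that $u_{n+1},u_{n+2},\dots$ run periodically through the directions of

$$\nu,\ d_1,\ d_2,\ \dots,\ d_{n+1}. \tag{2.4}$$

Note that $d_{n+1}\parallel u_n$. Members of (2.4) that are not cyclic neighbors are orthogonal. For $j<n$, the vector $u_j$ is orthogonal to $\nu,d_1,\dots,d_{j-1}$. So the proposed sequence satisfies (2.3). It remains to prove independence, which also gives uniqueness.

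For $2\le i\le n$, the vectors $u_i,\dots,u_n,d_1,\dots,d_{i-2}$ span $w_{i-1}^\perp$, and $\nu$ completes them to a basis. Next let $x$ be orthogonal to all of (2.4) except two cyclic neighbors. If $\nu$ is one of the two, then $h_i^Tx=0$ for all $i$, and $x=0$. If they are $d_l$ and $d_{l+1}$, then $x\parallel w_l$, and $\nu^Tx=0$ forces $x=0$. $\square$

Along a cycle, the last equation in (2.2) reduces the algorithm to

$$x_{k+1}=x_k+t_ku_k,\qquad c_kt_{k+1}+t_k/2+D_k/\sigma=0. \tag{2.5}$$

By (2.1), this recurrence makes sense even if some $t_k$ is zero. It is unchanged when any pair $(u_k,t_k)$ is replaced by $(-u_k,-t_k)$.

**Lemma 2.2** Let Assumption 1 hold and let $\sigma>L$. The map $(x_k,t_k)\mapsto(x_{k+1},t_{k+1})$ is a bi-Lipschitz bijection of $\mathbb R^{n+1}$. It multiplies volumes by at least $(1-L/\sigma)/(2|c_k|)$.

**Proof** The shear $(x_k,t_k)\mapsto(x_{k+1},t_k)$ preserves volume. By (2.1), $D_k$ is $L$-Lipschitz in $x_{k+1}$ and $L/2$-Lipschitz in $t_k$. So for fixed $x_{k+1}$, the difference quotients of $t_k\mapsto t_k/2+D_k/\sigma$ lie between $(1-L/\sigma)/2$ and $(1+L/\sigma)/2$. This gives the first claim, and Fubini's theorem gives the second. $\square$

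**Theorem 2.1** Let Assumption 1 hold and let $\sigma>L$.

(a) Fix a cycle and compute $x_1,\dots,x_n$ from $(x_0,t_0)$ by (2.5). For almost every $(x_0,t_0)$, the algorithm started from these points never stops, and it generates the solution of (2.5).

(b) For almost every $(x_0,\dots,x_n)$, the algorithm never stops, $(u_k)_{k\ge n}$ is a cycle, and (2.5) holds for $k\ge n$.

**Proof** (a) By Lemma 2.2, each condition $t_k=0$ defines a null set of initial data. Outside these sets, ii) makes every simplex nondegenerate. By iii), $u_j^T(x_{k+1}-x_{j+1})=c_jt_{j+1}$ for $k-n\le j\le k-1$. So (2.5) implies (2.2).

(b) Take as parameters $(u_0,\dots,u_n,x_n,t_n)$, which range over a manifold of dimension $n(n+1)$. Put $x_{n+1}=x_n+t_nu_n$. Solve (2.2), with $k=n$, for $t_{n-1},\dots,t_0$ in turn, setting $x_j=x_{j+1}-t_ju_j$. The slope bounds in Lemma 2.2 show that this defines a locally Lipschitz map from parameters to $(x_0,\dots,x_n)$. It takes null sets to null sets, and its image contains every nondegenerate simplex.

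By the two lemmas and Fubini's theorem, almost all parameters give a cycle along which no $t_k$ with $k\ge n$ vanishes. For a nondegenerate simplex with such parameters, (2.2) and (2.3) show by induction that the algorithm follows (2.5). $\square$

We now construct the cycle that we propose to use. Put

$$\alpha=\pi/P,\qquad \beta=\cos\alpha,\qquad \delta=\sin\alpha,\qquad \gamma(\theta)=1-\frac{\cos\theta}{\beta}.$$

On sequences with $t_{k+P}=-t_k$, consider the symmetric operator

$$t_k\mapsto t_k-(t_{k-1}+t_{k+1})/(2\beta).$$

Its eigenvectors are $(e^{ik\theta})_k$, where $\theta$ is an odd multiple of $\alpha$, and its eigenvalues are $\gamma(\theta)$. Two eigenvalues vanish. The other $n$ are at least $\gamma(3\alpha)=4\delta^2$.

Its matrix is therefore the Gram matrix of unit vectors $u_0,\dots,u_{P-1}$ that span $\mathbb R^n$. Set $u_{k+P}=-u_k$. Then iii) holds and $c_k=-1/(2\beta)$. Any $n$ consecutive vectors have a tridiagonal Gram matrix with least eigenvalue $\gamma(\pi/(n+1))>0$, so ii) holds.

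We call this the *regular cycle*. Using it in Theorem 2.1(a) gives the *regular start*, which costs the usual $n+1$ evaluations of $f$.

## 3. Global Convergence

The results of this section concern solutions of (2.5). Theorem 2.1 transfers them to the algorithm for almost all initial data.

Define the *scale factor* of a cycle by

$$r=\prod_{k=0}^{P-1}\frac1{2|c_k|}.$$

For constant $f$ it is the factor by which the step lengths change in one period, as in [9]. The regular cycle has $r=\beta^P<1$.

A single step may increase $f$. Our first lemma explains why a whole period tends to decrease it.

**Lemma 3.1** Let $r<1$, and choose signs so that $u_{k+P}=u_k$. For each $g\in\mathbb R^n$, the recurrence

$$c_kt_{k+1}+t_k/2+u_k^Tg=0$$

has a unique $P$-periodic solution, of the form $t_k=a_k^Tg$. The matrix $M=\sum_{k=0}^{P-1}u_ka_k^T$ is nonsingular, and

$$g^TMg=-\tfrac12\|Mg\|^2.$$

**Proof** Solutions of the homogeneous recurrence are multiplied by $\pm r$ in each period, which gives the first claim. All sums below run over one period. By iii),

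$$g^TMg=\sum t_ku_k^Tg=-\sum\left(c_kt_kt_{k+1}+\tfrac12t_k^2\right)=-\tfrac12\Big\|\sum t_ku_k\Big\|^2.$$

Suppose that $Mg=\sum t_ku_k=0$. Every linear relation $\sum p_ku_k=0$, extended periodically, satisfies

$$c_{k-1}p_{k-1}+p_k+c_kp_{k+1}=0. \tag{3.1}$$

The relations form a space of dimension $P-n=2$, so they comprise all solutions of (3.1). Both $t$ and any relation $p$ solve (3.1), so the Wronskian $W=c_k(p_kt_{k+1}-p_{k+1}t_k)$ is independent of $k$. Moreover,

$$0=-\sum p_ku_k^Tg=\sum p_k\left(c_kt_{k+1}+\tfrac12t_k\right)=\tfrac12\sum p_k(c_kt_{k+1}-c_{k-1}t_{k-1})=\tfrac12PW.$$

Since $p_0$ and $p_1$ are arbitrary, $t=0$. Then $u_k^Tg=0$ for all $k$, and $g=0$. $\square$

Put

$$R_k^2=\|\nabla f(x_k)\|^2/\sigma+\sigma t_k^2.$$

We say that a solution *settles with constant $C$* if $f(x_k)$ has a finite limit $f_\infty$ and

$$\sum_{k\ge K}R_k^2\le C\left[(f(x_K)-f_\infty)_++R_K^2\right]\qquad\text{for all }K\ge0. \tag{3.2}$$

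In that case the gradients and the steps tend to zero. Our main results are the following.

**Theorem 3.1** Let Assumptions 1 and 2 hold, and fix a cycle.

(a) If $r<1$, there is a constant $C$ such that, whenever $\sigma\ge CL$, every solution of (2.5) settles with constant $C$. The constant depends only on the cycle and can be kept the same for all nearby cycles.

(b) If $\sigma>L$ and $r(1-L/\sigma)^P>1$, then $(x_k)$ is unbounded for almost every $(x_0,t_0)$.

**Theorem 3.2** Let Assumptions 1 and 2 hold, and let $\sigma\ge10(n+2)L$. Along the regular cycle, every solution of (2.5) settles with constant $C_0n^3$, where $C_0$ is an absolute constant.

**Theorem 3.3** There are absolute constants $c_*>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\sigma\le c_*nL$, there is a nonsingular $A$ with $\|A\|^2\le L$ such that, for $f(x)=\frac12\|Ax\|^2$, the regular start gives unbounded iterates for almost every $(x_0,t_0)$.

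Two comments may help in reading these statements. First, $x_{n+1}$ equals the circumcenter of $x_0,\dots,x_n$ minus $g/\sigma$, where $g$ is the gradient of the affine interpolant of $f$. So for almost every fixed simplex, (2.4) shows that the cycle tends, as $\sigma\to\infty$, to the cycle of the iterated circumcenters. If that cycle has $r<1$, the hypothesis of Theorem 3.1(a) holds for all large $\sigma$. If it has $r>1$, the hypothesis of (b) does.

Second, let $\Delta=f(x_0)-\inf f$, so that $\|\nabla f(x_0)\|^2\le2L\Delta$. Take $\sigma=10(n+2)L$ and $\sigma t_0^2\le\Delta$. Theorem 3.2 then gives an iterate with $\|\nabla f(x_k)\|\le\epsilon$ within $O(n^4L\Delta/\epsilon^2)$ steps.

In all the proofs except that of Theorem 3.1(b), we divide $f$ by $\sigma$ and so assume that $\sigma=1$.

**Proof of Theorem 3.1** (a) We may assume $L\le1$. A cycle has finitely many shifts up to sign, so it suffices to prove (3.2) for $K=0$. All constants below depend only on the cycle and are locally uniform in it.

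With the notation of Lemma 3.1, put

$$g=\nabla f(x_0),\qquad \tau=t_0-a_0^Tg,\qquad \rho=\|g\|+|\tau|.$$

We have $|D_k-u_k^Tg|\le L(\|x_k-x_0\|+|t_k|)$. By induction, $t_k$ and $x_k-x_0$ are $O(\rho)$ for $0\le k\le P$. Hence $D_k=u_k^Tg+O(L\rho)$, and

$$t_k=a_k^Tg+\tau\prod_{j=0}^{k-1}\Big(-\frac1{2c_j}\Big)+O(L\rho).$$

It follows that $x_P-x_0=Mg+O(|\tau|)+O(L\rho)$. Also, $\tau'=t_P-a_0^T\nabla f(x_P)$ satisfies $\tau'^2=r^2\tau^2+O(L\rho^2)$. By Lemma 3.1, there are $c,C_1>0$ such that

$$f(x_P)-f(x_0)=-\tfrac12\|Mg\|^2+O(\|g\||\tau|)+O(L\rho^2)\le-c\|g\|^2+C_1\tau^2+O(L\rho^2).$$

Put $C_2=(C_1+c)/(1-r^2)$. If $L$ is small enough, $V=f+C_2\tau^2$ decreases over the period by at least $\frac c2(\|g\|^2+\tau^2)$. This is at least a positive constant times $\sum_{k<P}R_k^2$.

The same holds in every period, and $V$ is bounded below. Hence $\sum R_k^2<\infty$ and $V$ converges. Since $R_k\to0$, the values $f(x_k)$ have the same limit as $V$. Summing the decreases gives (3.2).

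(b) Consider the closed set of initial data for which all $(x_k,t_k)$ lie in a given ball. By Lemma 2.2, its image after $j$ periods has at least $[r(1-L/\sigma)^P]^j$ times its volume. The image lies in the ball, so the set is null. Finally, $(t_k)$ is bounded whenever $(x_k)$ is. $\square$

To obtain the correct dependence on $n$ we need a second family of vectors.

**Lemma 3.2** For the regular cycle put $b_k=\sum_{j\ge0}\beta^ju_{k+j}$, so that $b_k=u_k+\beta b_{k+1}$. For sums over $P$ consecutive indices,

$$\Big\|\sum\lambda_kb_k\Big\|^2\le\frac{\sum\lambda_k^2}{2\beta^2},\qquad \sum(b_k^Tg)^2\le\|g\|^2,\qquad \sum(u_k^Tg)^2\ge4\delta^2\|g\|^2.$$

In particular, $\|b_k\|^2\le1/(2\beta^2)\le1$.

**Proof** The Gram matrix of the $b_k$ has the same eigenvectors $(e^{ik\theta})_k$ as that of the $u_k$. Its eigenvalues are

$$\frac{\gamma(\theta)}{|1-\beta e^{i\theta}|^2}=\frac{\gamma(\theta)}{\delta^2+2\beta^2\gamma(\theta)}\le\frac1{2\beta^2}\le1. \tag{3.3}$$

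This proves the first two inequalities. The third holds because the $u_k$ span $\mathbb R^n$ and their Gram matrix has least positive eigenvalue $4\delta^2$. $\square$

**Proof of Theorem 3.2** Again it suffices to take $K=0$. Since $P\ge4$, we have $2\sqrt2/P\le\delta\le1/\sqrt2$ and $\delta\sqrt{2P}\le2$. As $L\le1/(10P)$, the number $\kappa=L/\delta$ is less than $1/28$. The recurrence reads

$$t_{k+1}=\beta(t_k+2D_k).$$

*Step 1: auxiliary points.* Define

$$z_k=x_k+t_kb_k=x_{k+1}+\beta t_kb_{k+1}. \tag{3.4}$$

Then

$$z_{k+1}-z_k=(t_{k+1}-\beta t_k)b_{k+1}=2\beta D_kb_{k+1}. \tag{3.5}$$

Let

$$p_k=\int_0^1b_k^T\nabla f(x_k+\xi t_kb_k)\,d\xi,\qquad p_k'=\int_0^1b_{k+1}^T\nabla f(x_{k+1}+\xi\beta t_kb_{k+1})\,d\xi.$$

Adding the changes in $f$ around the triangle $x_k,x_{k+1},z_k$ and dividing by $t_k$, we get $p_k=D_k+\beta p_k'$. If $t_k=0$, the same identity follows from $b_k=u_k+\beta b_{k+1}$. Furthermore,

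$$|p_{k+1}-p_k'|\le\tfrac12L\|b_{k+1}\|^2\,|t_{k+1}-\beta t_k|.$$

Therefore

$$D_k=p_k-\beta p_{k+1}+e_k,\qquad |e_k|\le\tfrac12L|D_k|. \tag{3.6}$$

The error is proportional to $D_k$ rather than to $t_k$. This is what permits $L$ to be of order $1/n$.

*Step 2: an energy identity.* Put

$$T_k=\frac{t_k}{2\beta}+\beta p_k,\qquad w_k=\frac{\delta t_k}{2\beta},\qquad E_k=f(x_k)-\frac{t_k^2}{4\beta^2}.$$

From $f(x_{k+1})-f(x_k)=t_kD_k$ and $f(z_k)-f(x_k)=t_kp_k$ we obtain

$$E_{k+1}-E_k=w_k^2-D_k^2,\qquad E_k=f(z_k)+\beta^2p_k^2-T_k^2. \tag{3.7}$$

Let $N$ be a multiple of $P$, and take norms of sequences over $0\le k<N$. Set

$$Y=(T_N^2+\|w\|^2)^{1/2},\qquad \Delta_N=(f(x_0)-f(z_N))_+.$$

Summing (3.7) yields

$$\|D\|^2\le\Delta_N+Y^2. \tag{3.8}$$

*Step 3: a bound for $Y$.* By (3.6),

$$\begin{pmatrix}T_{k+1}\\w_k\end{pmatrix}=\begin{pmatrix}\beta&\delta\\\delta&-\beta\end{pmatrix}\begin{pmatrix}T_k\\\delta p_k\end{pmatrix}+\begin{pmatrix}e_k\\0\end{pmatrix}.$$

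Regard $(T_N,w)$ as a linear function of $T_0$, $p$ and $e$. The displayed matrix is orthogonal, so the part due to $(T_0,p)$ has norm $(T_0^2+\delta^2\|p\|^2)^{1/2}$.

The part of $T_k$ due to $e$ is $\sum_{j<k}\beta^{k-1-j}e_j$. It contributes at most $\|e\|/\delta$ to $|T_N|$, and at most $\delta\|e\|/(1-\beta)\le2\|e\|/\delta$ to $\|w\|$. Thus

$$Y\le|T_0|+\delta\|p\|+\tfrac{\sqrt5}2\kappa\|D\|. \tag{3.9}$$

*Step 4: a bound for $p$.* Consider the block $jP\le k<(j+1)P$. Let $g_j=\nabla f(z_{jP})$, and let $d_j$ be the norm of $(D_k)$ over the block. By (3.5) and Lemma 3.2, $\|z_k-z_{jP}\|\le\sqrt2\,d_j$. By (3.4), the triangle $x_k,x_{k+1},z_k$ lies within distance $|t_k|$ of $z_k$. So each of

$$|D_k-u_k^Tg_j|,\qquad |p_k-b_k^Tg_j|,\qquad \|\nabla f(x_k)-g_j\|$$

is at most $L(\sqrt2\,d_j+|t_k|)$. The norm of this bound over $0\le k<N$ is at most

$$\eta\equiv L\big(\sqrt{2P}\,\|D\|+\|t\|\big)\le2\kappa(\|D\|+Y).$$

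With $G^2=\sum_{j<N/P}\|g_j\|^2$, Lemma 3.2 gives

$$2\delta G\le\|D\|+\eta,\qquad \|p\|\le G+\eta. \tag{3.10}$$

Hence $\delta\|p\|\le\frac12\|D\|+\frac54\eta$.

*Step 5: conclusion.* Substituting in (3.9), we get

$$\left(1-\tfrac52\kappa\right)Y\le|T_0|+\left(\tfrac12+\tfrac{5+\sqrt5}2\kappa\right)\|D\|.$$

As $\kappa<1/28$, this implies $Y\le1.1|T_0|+0.7\|D\|$. By (3.8), $\|D\|\le\Delta_N^{1/2}+Y$. Also $T_0=O(R_0)$. So, with absolute constants,

$$\|D\|^2+Y^2+\eta^2=O(\Delta_N+R_0^2).$$

Now $\|t\|\le2Y/\delta$ and $\sum_{k<N}\|\nabla f(x_k)\|^2\le2PG^2+2\eta^2$. With (3.10) these give

$$\sum_{k<N}R_k^2\le C_0n^3(\Delta_N+R_0^2).$$

By Assumption 2, $\Delta_N$ is bounded. Hence $\sum R_k^2$ and $\sum|t_kD_k|$ are finite, and $f(x_k)$ converges. Finally, $f(z_N)-f(x_N)=t_Np_N\to0$, so $\Delta_N\to(f(x_0)-f_\infty)_+$. $\square$

Theorem 3.3 is proved in Section 4. We first record what settling means for the iterates. The argument for part (b) below is the standard one based on the Łojasiewicz inequality; see [1].

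**Corollary 3.1** Suppose that a solution of (2.5) settles.

(a) If $f(x)=\frac12\|Ax-b\|^2$, with $A$ of any shape and rank, then $x_k$ converges R-linearly to a least squares solution of $Ax=b$.

(b) Let $x_*$ be a limit point near which $|f(x)-f(x_*)|^\vartheta\le C\|\nabla f(x)\|$ for some $C$ and some $\vartheta\in[\frac12,1)$. Then $x_k\to x_*$. The convergence is R-linear if $\vartheta=\frac12$. In particular, this holds if $f$ is $C^2$ near the limit point and its Hessian there is nonsingular, whatever the size of the residual.

**Proof** Let $S_K=\sum_{k\ge K}R_k^2$, and note that $\|s_k\|\le R_k$. In case (a), $f-\min f\le C\|\nabla f\|^2$ everywhere. So (3.2) gives $S_K\le C'R_K^2=C'(S_K-S_{K+1})$, and $S_K$ decays geometrically.

In case (b), $f_\infty=f(x_*)$. If $K$ is large and $x_K$ is near $x_*$, then (3.2) gives $S_K^\vartheta\le C'R_K$. By concavity,

$$S_K^{1-\vartheta}-S_{K+1}^{1-\vartheta}\ge(1-\vartheta)R_K/C'.$$

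Since $S_K\to0$, a late iterate sufficiently close to $x_*$ is followed by a path of small total length that stays in the neighborhood. So $x_k\to x_*$. If $\vartheta=\frac12$, the argument for (a) then applies. $\square$

The gradient of a nonlinear sum of squares is often Lipschitz only on bounded sets. This is enough if the level sets are bounded.

**Corollary 3.2** Let $\nabla f$ be locally Lipschitz, let every set $\{f\le c\}$ be bounded, and fix $x_0$. For all sufficiently large $\sigma$ and all $|t_0|\le\sigma^{-1/2}$, the solution of (2.5) along the regular cycle is bounded and settles.

**Proof** Under the hypotheses of Theorem 3.2, identity (3.7) gives $f(x_k)\le f(x_0)+\sigma\sum_jt_j^2$. If $\sigma t_0^2\le1$, then (3.2) bounds the right side by a number $\ell$ depending only on $n$, $f(x_0)$ and $\inf f$.

Choose a smooth nondecreasing $\chi$ that is the identity below $\ell+1$ and constant above $\ell+2$. Then $\chi\circ f$ satisfies Assumptions 1 and 2, and has the same infimum and the same value at $x_0$ as $f$. For large $\sigma$ its iterates settle and stay in $\{f\le\ell\}$. The two functions agree near every iterate, so they generate the same solution. $\square$

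## 4. Examples

The examples in this section are exact. We report no floating point tests.

**Example 1**

We illustrate Lemma 3.1 with $n=2$, $\sigma=1/5$ and $f(x)=g^Tx$, where $g=(1,0)^T$. From $k=3$ on, each point is the circumcenter of the preceding three, moved by $(-5,0)$.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $x_k$ | $(0,0)$ | $(-4,0)$ | $(-7,3)$ | $(-7,5)$ | $(-8,4)$ | $(-12,4)$ |

The pattern repeats after four steps, translated by $d=(-8,4)^T$, and $g^Td=-8=-\sigma\|d\|^2/2$. The points do not become collinear, although the gradient is constant.

**Example 2**

The factor $n^3$ in Theorem 3.2 has the right order. Let $\sigma=1$, and choose a unit vector $g$ with $\sum_{k<P}(u_k^Tg)^2=4\delta^2$. For $f(x)=g^Tx$, take the periodic solution of Lemma 3.1. By (3.7), $f$ falls by at most $4\delta^2$ in each period.

Now flatten $f$ smoothly below the values attained in the first $J$ periods, so that Assumptions 1 and 2 hold with $L=1/(10P)$. This leaves those periods unchanged. For $K=0$, the left side of (3.2) is at least $JP$, and the bracket is at most $4J\delta^2+C'$, with $C'$ independent of $J$. Letting $J\to\infty$, we see that a constant valid for all such $f$ is at least

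$$\frac P{4\delta^2}\ge\frac{P^3}{4\pi^2}.$$

**Example 3 (Proof of Theorem 3.3)**

Let $\sigma=1$. All implied constants below are absolute.

By (3.3), the Gram matrix of $\sqrt2\beta b_0,\dots,\sqrt2\beta b_{P-1}$ is $I-Z$, where $Z$ has eigenvalues $\delta^2/|1-\beta e^{i\theta}|^2$. These are $O(\alpha^2/\theta^2)$ for the odd multiples $\theta$ of $\alpha$ in $(-\pi,\pi]$, so $Z$ has trace $O(1)$. Since $Z$ is positive semidefinite with constant diagonal, all its entries are $O(1/n)$.

Choose $\lambda_0,\dots,\lambda_{P-1}\in\{\frac13,\frac23,1\}$ so that cyclic neighbors differ. For $\varepsilon>0$ let

$$Q=2\beta^2\varepsilon\sum_{j=0}^{P-1}\lambda_jb_jb_j^T,\qquad f(x)=\tfrac12x^TQx.$$

The $b_j$ span $\mathbb R^n$, so $Q$ is positive definite, and $\|Q\|\le\varepsilon$ by (3.3). Also $b_k^TQb_k=\varepsilon(\lambda_k/2+O(1/n))$. Hence, for large $n$,

$$h_k\equiv b_k^TQb_k-\beta^2b_{k+1}^TQb_{k+1}\quad\text{satisfies}\quad|h_k|\ge\varepsilon/7. \tag{4.1}$$

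Given $\mu\ge1$ and $t=(t_0,\dots,t_{P-1})$, put

$$t_P=\mu t_0,\qquad x_0=-\frac1{1+\mu}\sum_{k<P}t_ku_k,\qquad x_{k+1}=x_k+t_ku_k.$$

Then $x_P=-\mu x_0$. With $D_k=u_k^TQ(x_k+x_{k+1})/2$, define a $P\times P$ matrix $\Lambda_\mu$ by

$$(\Lambda_\mu t)_k=D_k+t_k/2-t_{k+1}/(2\beta).$$

A nonzero null vector of $\Lambda_\mu$ extends to a solution of (2.5) with $(x_{k+P},t_{k+P})=(-\mu x_k,\mu t_k)$. This solution is unbounded if $\mu>1$.

Divide the last row of $\Lambda_\mu$ by $\mu$ and let $\mu\to\infty$. That row tends to the linear form $-t_0/(2\beta)$. In the limit, every other row $k$ involves only $t_0,\dots,t_{k+1}$, with coefficient $-1/(2\beta)$ for $t_{k+1}$. Thus

$$\mu^{-1}\det\Lambda_\mu\to-(2\beta)^{-P}<0.$$

To obtain an unbounded solution, it therefore suffices to show that $\det\Lambda_1>0$.

Write $\Lambda_1t=D+\Theta t$. The map $t\mapsto D$ is skew-symmetric, because $\sum t_kD_k=f(x_P)-f(x_0)=0$. The matrix $\Theta$ is circulant, with eigenvalues $(\beta-e^{i\theta})/(2\beta)$ at the even multiples $\theta$ of $\alpha$.

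The vector $\mathbf 1$ of ones has eigenvalue $-\omega$, where $\omega=(1-\beta)/(2\beta)=O(n^{-2})$. At every other frequency, $\gamma(\theta)\ge\gamma(2\alpha)\ge\delta^2$. The eigenvalue there has real part $\gamma(\theta)/2$ and squared modulus $(\delta^2+2\beta^2\gamma(\theta))/(4\beta^2)\le\gamma(\theta)$. Consequently,

$$0<\|\Theta w\|^2\le2w^T\Theta w\qquad\text{for }0\ne w\perp\mathbf 1. \tag{4.2}$$

The compression of $\Lambda_1$ to $\mathbf 1^\perp$ thus has positive definite symmetric part, and hence positive determinant. So there is a unique $t=\mathbf 1+w$, with $w\perp\mathbf 1$, such that $\Lambda_1t=\nu\mathbf 1$ for a scalar $\nu$. This scalar is the Schur complement of the compression, so it has the sign of $\det\Lambda_1$.

Suppose that $\nu\le0$. From

$$P\nu=t^T\Lambda_1t=-P\omega+w^T\Theta w$$

we get $|\nu|\le\omega$ and $w^T\Theta w\le P\omega$. By (4.2), both $\Theta t$ and $D=\nu\mathbf 1-\Theta t$ have norm $O(n^{-1/2})$.

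Define $z_k$ by (3.4). Then $z_{k+1}-z_k=-2\beta(\Theta t)_kb_{k+1}$ and $z_P=-z_0$. Lemma 3.2 gives $\|z_k\|=O(n^{-1/2})$ for $0\le k\le P$. On the other hand, (3.4) and $u_k=b_k-\beta b_{k+1}$ give

$$D_k=u_k^TQz_k-\tfrac12h_kt_k.$$

Using (4.1) and $\|t\|\ge\sqrt P$, we conclude that

$$\varepsilon\sqrt P/14\le O(\varepsilon)+O(n^{-1/2}).$$

For large $n$ this forces $\varepsilon\le C_3/n$, with an absolute constant $C_3$.

Now take $\varepsilon=2C_3/n$, $c_*=1/(2C_3)$ and $A=Q^{1/2}$. Then $\nu>0$, so (2.5) has an unbounded solution. The recurrence is linear, so the initial data of its bounded solutions form a proper subspace. If $\sigma=1\le c_*nL$, then $\|A\|^2\le\varepsilon\le L$. Finally, choose $n_0$ large enough that also $\varepsilon<1$. Theorem 2.1(a), applied with Lipschitz constant $\varepsilon$, shows that the algorithm generates an unbounded solution for almost every $(x_0,t_0)$. $\square$
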